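# Timeliness Through Trees: Rooted Vector Clocks in Undirected Graphs Reduce to Broadcasting with Constant Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A root in an undirected graph produces new information at every step. The other nodes try to stay current through telephone calls, which form one matching per step. Chen, An, Niaparast, Ravi and Rudenko (SODA 2023) gave an $O(\log^3 n/\log\log n)$-approximation for the average latency in this model. They asked whether edges outside a spanning tree can help by more than a constant factor.

We show that they cannot. Every schedule with bounded latencies can be replaced by a periodic schedule on one spanning tree. The replacement loses only an absolute constant factor in the peak latency of each node and in every monotone norm of the latencies.

The proof is algorithmic. It turns an $\alpha$-approximation for average broadcast time into an $O(\alpha)$-approximation for average latency, even though the two optima can differ by a logarithmic factor. We obtain deterministic polynomial-time $O(\log n/\log\log n)$-approximations for both problems. We also show that one has a constant-factor approximation if and only if the other does.

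Finally, for the peak latencies of an arbitrary set of source–destination pairs, the worst-case loss from using a tree is $\Theta(\tau)$, where $\tau$ is the vertex cover number of the pairs. With one-way links, a tree can lose $\Omega(\log n)$ even for a single root.

## 1 Introduction

Broadcast problems ask how quickly one message can be spread through a network. A replicated database or a monitoring system has a different task: its source keeps changing, and the copies must be kept recent forever. Kossinets, Kleinberg and Watts [14] measured this kind of freshness with vector clocks. Chen et al. [3] turned it into an optimization problem in the telephone model.

A single message always travels along a tree. A stream of updates need not. It can rotate among many routes, and one call can serve nodes with very different needs. We show that in undirected graphs with one root, this freedom is worth only a constant factor. As a consequence, finding a good infinite schedule reduces to finding one good broadcast.

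### 1.1 Rooted Vector Clock Models

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and a root $r$. A **schedule** is a sequence of matchings $M_1,M_2,\dots$. The **view** $\phi_v^t$ is the timestamp of the newest information that $v$ holds after step $t$. We have $\phi_r^t=t$ and $\phi_v^0=0$. For $v\ne r$,
$$\phi_v^t=\max\{\phi_v^{t-1},\phi_u^{t-1}\}\quad\text{if }uv\in M_t,$$
and the view is unchanged if $v$ is unmatched.

The **latency** of $v$ is $l_v^t=t-\phi_v^t$, and its **peak latency** is $L_v=\sup_t l_v^t$. A schedule is **bounded** if all peak latencies are finite. Vectors are indexed by the non-root vertices. A norm is **monotone** if $0\le x\le y$ implies $\|x\|\le\|y\|$.

**Problem 1 (Rooted Vector Clock).** Given $G$, $r$ and a monotone norm, find a schedule minimizing $\sup_t\|l^t\|$.

We write $opt_{VC}$ for the infimum. The case $\|x\|=\frac1n\sum_v|x_v|$ is the Average Rooted Vector Clock problem, **AvgRVC**. An algorithm must output a description from which the first $t$ steps can be listed in time $\mathrm{poly}(n,t)$.

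We call a schedule on a rooted tree **regular** if each edge is used exactly at the steps of one residue class modulo a power of two, and these moduli do not decrease away from the root. Such a schedule is periodic and is described by two numbers per edge.

### 1.2 Broadcast Time Problems

A run of steps **carries** $u$ to $v$ if it uses the edges of some $u$–$v$ path in order. It **serves** $v$ if it carries the root to $v$. A **broadcast** is a finite schedule that serves every vertex. The **delay** $d_v$ is the length of its shortest prefix that serves $v$. By deleting steps that inform nobody, we may assume $d_v<n$.

**Problem 2 (Broadcast Time).** Given $G$, $r$ and a monotone norm, find a broadcast minimizing $\|d\|$.

We write $opt_{BC}$ for the optimum. The average norm gives the Average Broadcast Time problem, **ABT**.

### 1.3 Our Contributions

Chen et al. [3] gave an $O(\log^2n/\log\log n)$-approximation for ABT and lost a further logarithm in passing to AvgRVC. They showed that the two optima can differ by a factor $\Omega(\log n)$, and they gave a 40-approximation for AvgRVC when $G$ is a tree.

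They left two structural questions open. Are schedules on a spanning tree within a constant factor of general schedules? For which communication requirements do trees stop being enough? We answer the first, settle the second for peak latencies, and improve both ratios for general graphs. We have not optimized constants.

**1. One spanning tree suffices.** This is our main result.

**Theorem 1.** *For every bounded schedule on a rooted undirected graph, with latencies $l^t$ and peak latencies $L$, there is a regular schedule on a spanning tree whose peak latencies $L'$ satisfy*
$$L'_v\le 2880\,L_v\ \text{ for every } v,\qquad \|L'\|\le 4320\,\sup_t\|l^t\|\ \text{ for every monotone norm.}$$

The same tree works for all vertices and all norms.

**2. Freshness reduces to broadcasting with constant loss.** Call a monotone norm **efficient** if, given a rational $x\ge0$, one can find in polynomial time a rational vector $g$ with $g\cdot x\ge\|x\|/2$ and $g\cdot y\le\|y\|$ for all $y\ge0$. Examples are positively weighted averages, $\ell_p$ norms, and the sum of the $k$ largest entries.

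**Theorem 2.** *Fix an efficient monotone norm. Given any broadcast with delays $d$, one can compute in polynomial time a regular schedule on a spanning tree with $\|L\|=O(opt_{VC}+\|d\|)$. In particular, an $\alpha$-approximation for ABT gives an $O(\alpha)$-approximation for AvgRVC.*

This is consistent with the logarithmic gap in [3]. Our analysis uses a second lower bound on $opt_{VC}$ besides $opt_{BC}$. There is also a reduction in the other direction.

**Theorem 3.** *For every constant $\alpha\ge2$, a polynomial-time $\alpha$-approximation for AvgRVC gives a polynomial-time $O(\alpha\log\alpha)$-approximation for ABT. Hence AvgRVC has a constant-factor approximation if and only if ABT does.*

**3. A sublogarithmic approximation in general graphs.**

**Theorem 4.** *For every efficient monotone norm, Problems 1 and 2 have deterministic polynomial-time $O(\log n/\log\log n)$-approximations in undirected graphs.*

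For AvgRVC this improves the ratio of [3], which to our knowledge was the best known, by a factor of $\log^2n$.

**4. Where trees stop being enough.** Let $L(u,v)$ be the peak latency of $v$ when $u$ is the root. Let $D$ be a nonempty set of ordered pairs of distinct vertices. Let $\tau$ be the least number of vertices that meet every pair in $D$.

**Theorem 5.** *(a) If a schedule has finite $L(u,v)$ for all $(u,v)\in D$, then some periodic schedule on a spanning tree has $L'(u,v)=O(\tau)\,L(u,v)$ for all $(u,v)\in D$.*

*(b) For every $D$ with $\tau\ge4$, there are a graph and a bounded schedule such that every schedule on a spanning tree has $L'(u,v)=\Omega(\tau)\,L(u,v)$ for some $(u,v)\in D$.*

The loss disappears if we average over all pairs.

**Theorem 6.** *Suppose the objective is the supremum over time of the average latency of all ordered pairs. Then a periodic schedule on a spanning tree is within a constant factor of optimal, and there is a polynomial-time $O(\log n/\log\log n)$-approximation.*

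Undirectedness is essential to Theorem 1.

**Theorem 7.** *Suppose a call on an arc updates only its head. For infinitely many $n$, some rooted $n$-vertex digraph has a schedule with AvgRVC value $O(\log n)$, while every schedule on a spanning arborescence has value $\Omega(\log^2n)$.*

### 1.4 Related Work

**Minimum broadcast time.** Ravi [16] gave the first polylogarithmic approximation for the maximum delay. Elkin and Kortsarz obtained the ratio $O(\log n/\log\log n)$ [7], which Theorem 4 matches, and proved hardness below a factor of 3 [5]. Multicommodity, partial and directed multicast are studied in [12], [9] and [13], respectively. All of these concern finite schedules.

**Age of information.** In networking, latency is known as age of information. Multi-hop versions with queues or interference constraints are studied in [1, 17].

**Techniques that we borrow.** Lemmas 8 and 9 adapt arguments of [3]. Packing residue classes modulo powers of two is standard in pinwheel scheduling [11]. Greedily packing shallow trees with many terminals comes from Elkin and Kortsarz [6]; see also [9]. The recursion in Section 4.2 follows the plan of [7]. Matching well-separated clients to nearby servers is familiar from center problems [10, 4]. Section 4.1 uses the round-or-cut method [2], and Lemma 16 uses Mehlhorn's Voronoi construction [15].

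The new ingredients are a capacity inequality that couples all time scales (Lemma 11) and its constant-factor rounding (Lemma 13).

## 2 Relating Infinite Schedules and Broadcasts

In Sections 2 and 3 we allow a nonempty set $R$ of roots, each with view $t$ at time $t$. A vertex is served if some root is carried to it. A spanning tree becomes a spanning forest with one root per component. Section 5 needs this generality.

We use three immediate facts.

- If every $\ell$ consecutive steps serve $v$, then $L_v\le\ell$.
- If $l_v^t<t$, then the last $l_v^t$ steps up to time $t$ serve $v$.
- If $k$ schedules are **interleaved**, taking turns step by step, then any $k\ell$ consecutive steps contain $\ell$ consecutive steps of each.

A **mean latency vector** of a bounded schedule is any limit point $m$ of $\frac1N\sum_{t=1}^N l^t$ as $N\to\infty$. It satisfies $m\le L$ and $\|m\|\le\sup_t\|l^t\|$.

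In the **forest of a broadcast**, the parent of a vertex is the one that first informs it. Delays increase along its paths, and siblings have distinct delays.

**Lemma 8** ([3]). *Fix a schedule and a time $t\ge1$. Some finite schedule of length less than $4t$ serves each $v$ with $l_v^t<t$ within $4l_v^t$ steps. If the schedule is bounded and $t>\max_vL_v$, this is a broadcast with $d\le4l^t$. Hence $opt_{BC}\le4\,opt_{VC}$.*

*Proof.* For $i=0,\dots,\lceil\log_2t\rceil$, play the last $\min\{2^i,t\}$ steps up to time $t$. The first block with $2^i\ge l_v^t$ serves $v$, and it ends before step $2^{i+1}\le4l_v^t$. ∎

**Lemma 9** (after [3]). *Let a broadcast have delays $d$ and forest $F$. Let $p_v$ be powers of two, equal to 1 at the roots and nondecreasing away from them, such that $\sum_{v\text{ child of }u}1/p_v\le1$ for every $u$. Then $F$ has a regular schedule in which every $2d_v+4p_v+1$ consecutive steps serve $v$.*

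*Proof.* We assign each $v$ a residue class $C_v$ modulo $p_v$, working downwards from $C_r=\mathbb Z$ for $r\in R$.

At most $p_u$ children of $u$ have period $p_u$. Order them by delay and give the $i$-th one, say $v$, the class $C_u+i$. Note that $i\le d_v-d_u$. Then process the other children in nondecreasing order of period. When we reach $v$, its earlier siblings occupy a union of classes modulo $p_v$ of density less than 1. Give $v$ a free class.

The parent of $v$ calls it in the *rounds* belonging to $C_v$. Each round has two steps, one for callers of even depth and one for callers of odd depth. Each step is then a matching.

Follow a message from a root down to $w$, starting at any round. On an edge $uv$ with $p_v=p_u$ it spends at most $d_v-d_u$ rounds. On any other edge it spends at most $p_v$ rounds, and these values of $p_v$ are distinct powers of two. So it arrives within $d_w+2p_w$ rounds. ∎

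## 3 Spanning Trees Suffice

### 3.1 Overview of Techniques

**Time scales.** Round the target latencies to scales $T_j=4^j$. We build a broadcast whose $j$-th phase has length $O(T_j)$ and informs the vertices of scale $j$. If $u$ makes $c_j(u)$ calls in phase $j$, then Lemma 9 needs $\sum_jc_j(u)/T_j=O(1)$. The trivial bound is a constant per scale, which loses a logarithm.

**Light and heavy work.** Making $\sqrt{T_j}$ calls in every phase is harmless, because $\sum_jT_j^{-1/2}$ converges. Working at full speed in a single phase is also harmless. After such a phase, we treat the vertex as a source for all later phases. We arrange that the only other calls are made by sources, to reach well-separated vertices called leaders. What remains is a bipartite assignment of leaders to sources, across all scales at once.

**Charging each call once.** The original schedule should certify that a good assignment exists. The difficulty is that one of its calls may serve a leader of every scale. We charge a leader to any call on the boundary of its region, even a call that points away from it. Each leader later becomes a source and creates a new boundary, so an uncharged call is always available.

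### 3.2 Bundles and Leaders

The procedure $\mathrm{Pack}(S,X,T)$ takes sets $S\supseteq R$ and $X\subseteq V\setminus S$, and a number $T=4^j$ with $j\ge1$. Put $K=\sqrt T$ and start with $B=S$.

1. While some vertex $c\notin B$ has at least $K$ vertices of $X$ within distance $4T$ in $G-B$, choose $K$ of them. Join them to $c$ in a breadth-first tree of $G-B$. The union of these paths is a **bundle**, and the chosen vertices are its **members**. Add all vertices of the bundle to $B$.
2. Choose a maximal set $Q\subseteq X\setminus B$ whose pairwise distances in $G-B$ exceed $2T$. Its elements are the **leaders**.

For a leader $v$, define
$$\Gamma(v)=\{u\in B:\ u\text{ has a neighbor within distance }2T\text{ of }v\text{ in }G-B\}.$$
Below, a call is *made* by an informed vertex to a neighbor.

**Lemma 10.** *(a) If one member of each bundle is informed, all bundles can be informed in $8T+K$ steps, using only calls inside bundles.*

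*(b) Suppose $B$ is informed and each leader $v$ is assigned to a vertex of $\Gamma(v)$, with $a(u)\le2T$ leaders assigned to $u$. Then $X$ can be informed in $6T+K$ steps. Each $u\in B$ makes at most $a(u)$ calls, and every other vertex makes at most $K$.*

*Proof.* Consider a rooted tree of height $h$ with at most $K$ leaves, in which informed vertices call their children one after another. Fewer than $K$ edges branch off any root-to-leaf path. So the tree is informed in $h+K$ steps, and no vertex makes more than $K$ calls.

For (a), send the message to the center $c$ in $4T$ steps and apply this observation. The bundles are disjoint, so they work in parallel.

For (b), choose for each leader an *entry* in $G-B$ that is within distance $2T$ of the leader and adjacent to its assigned vertex. Inform the distinct entries in $2T$ steps. By maximality of $Q$, every vertex of $X\setminus B$ is within distance $4T$ of an entry in $G-B$.

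Take a breadth-first forest of $G-B$ from the entries, and keep only the paths to $X\setminus B$. Each tree has height at most $4T$. It contains fewer than $K$ vertices of $X$, because the loop in Pack has stopped. So $4T+K$ further steps suffice. ∎

### 3.3 A Capacity Inequality Across All Scales

**Definition 1.** A **chain** is a sequence of triples $(T_j,B_j,Q_j)$, $j=1,\dots,J$, such that:

- $T_1\le\dots\le T_J$ are positive integers;
- $R\subseteq B_1$, and $B_j\cup Q_j\subseteq B_{j+1}$ for $j<J$;
- $Q_j\subseteq V\setminus B_j$ has pairwise distances greater than $2T_j$ in $G-B_j$.

The sets $Q_j$ are disjoint, and we call their elements leaders. For $v\in Q_j$, put $T(v)=T_j$ and define $\Gamma(v)$ as above, using $B_j$ and $T_j$. Write $\Gamma(A)=\bigcup_{v\in A}\Gamma(v)$.

**Lemma 11.** *Let $A$ be a set of leaders of a chain. Every mean latency vector $y$ of a bounded schedule satisfies*
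$$\sum_{v\in A}\frac1{T(v)}\Bigl(1-\frac{y_v}{T(v)}\Bigr)\le|\Gamma(A)|.\tag{1}$$

*Proof.* Fix a horizon $N$.

*The history forest.* A **copy** of $v$ is a pair $(v,s)$ with $s\ge1$ such that $\phi_v^t=s$ for some $t\le N$. It is born at the first such $t$, and its **age** is $t-s$ for that $t$.

If $v\notin R$, the copy was born in a call with a vertex $u$ whose view was $s$. Make $(u,s)$ its parent. The parent has smaller age, so this defines a forest $\mathcal H$ whose roots are the copies of vertices in $R$. A tree of $\mathcal H$ contains at most one copy of each vertex. Each call creates at most one edge. Hence the copies of any one vertex meet at most $N$ edges in total.

*Cells and doors.* Let $\mathcal H_j$ be the subforest induced by the copies of age less than $T_j$. It is closed under taking parents and has depth less than $T_j$.

A **cell** of level $j$ is a component of $\mathcal H_j$ after deleting the copies of vertices in $B_j$. A **door** of the cell is an ordered pair $(b,z)$, adjacent in $\mathcal H_j$, where $z$ is in the cell and $b$ is a copy of a vertex in $B_j$. Either one may be the parent of the other. Every cell has a door, since its top copy has a parent. Different cells of the same level have no door in common.

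A path inside a cell of level $j$ projects to a path of length less than $2T_j$ in $G-B_j$. So the cell contains at most one copy of a vertex in $Q_j$. If it contains a copy of $v\in Q_j$, call it **occupied** by $v$. In that case, for each of its doors $(b,z)$, the copy $b$ belongs to a vertex of $\Gamma(v)$.

*Distinct doors.* We claim that the occupied cells of all levels can be given distinct doors. Proceed by increasing level, and let $Z$ be an occupied cell of level $j$. If no door of $Z$ has been given away, take any of them.

Otherwise, let $i<j$ be the largest level at which some door $(b,z)$ of $Z$ was given away, say to the cell $Z'$. Then $z\in Z'$. Also, $Z'$ contains a copy of a vertex of $Q_i\subseteq B_j$. Walk inside $Z'$ from $z$ towards this copy. Let $b'$ be the first copy of a vertex in $B_j$ on the walk, and let $z'$ be its predecessor.

The walk lies in $\mathcal H_i\subseteq\mathcal H_j$, so $z'\in Z$ and $(b',z')$ is a door of $Z$. Since $b'\in Z'$, it is not a copy of a vertex in $B_i$. Thus $(b',z')$ was not a door at any level up to $i$. By the choice of $i$, it has not been given away at a later level. Give it to $Z$. This proves the claim.

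*Counting.* Let $k_v$ be the number of copies of the leader $v$ with age less than $T(v)$. This is the number of cells occupied by $v$. At most $N$ doors begin at copies of any given vertex, so the claim gives
$$\sum_{v\in A}k_v\le N|\Gamma(A)|.$$

Consider the times $t\le N$ with $l_v^t<T(v)$. Fewer than $T(v)$ of them have $\phi_v^t=0$. At each of the others, $(v,\phi_v^t)$ is one of the $k_v$ copies, and each copy accounts for at most $T(v)$ such times. By Markov's inequality,
$$N-\frac1{T(v)}\sum_{t=1}^Nl_v^t\le T(v)(k_v+1).$$
Divide by $NT(v)$, sum over $A$, and let $N\to\infty$ along the subsequence defining $y$. ∎

**Lemma 12.** *Given a chain and a vector $x$ with $x_v\le T(v)/2$ for every leader, one can find in polynomial time either an inequality (1) violated by $x$, or an assignment of each leader $v$ to a vertex of $\Gamma(v)$ such that*
$$a_j(u)\le2T_j\qquad\text{and}\qquad\sum_j\frac{a_j(u)}{T_j}\le2+\sum_j\frac1{T_j}.$$
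*Here $a_j(u)$ is the number of leaders in $Q_j$ assigned to $u$.*

*Proof.* Form a bipartite flow problem. Each leader $v$ must send $1/T(v)$ units to $\Gamma(v)$, and each vertex can receive 2 units. If this is infeasible, a minimum cut gives a set $A$ with $\sum_{v\in A}1/T(v)>2|\Gamma(A)|$. Then $x$ violates (1).

Otherwise let $f$ be a feasible flow. For each $j$, the restriction of $T_jf$ to $Q_j$ is a fractional assignment. By integrality of flows, there is an integral assignment with $a_j(u)\le\lceil T_j\sum_{v\in Q_j}f(v,u)\rceil$. Both bounds follow. ∎

### 3.4 Constructing the Tree

**Lemma 13.** *Given a broadcast with delays $d$ and a vector $x\ge0$, one can find either an inequality (1) violated by $x$, or a regular schedule on a spanning forest rooted at $R$ with*
$$L_v\le720\max\{2x_v,d_v\}\quad\text{for all }v.$$
*This takes polynomial time when $x$ is rational with entries $O(n)$.*

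*Proof.* Put $T_j=4^j$ and $K_j=2^j$. For $v\notin R$, let $j(v)$ be the least $j\ge1$ with $T_j\ge\max\{2x_v,d_v\}$. Let $V_j=\{v:j(v)=j\}$, and let $F$ be the forest of the given broadcast.

*Building a chain.* Start with $S_0=R$. For $j=1,\dots,\max_vj(v)$, do the following.

From each vertex of $V_j\setminus S_{j-1}$, walk up $F$ and stop just before reaching $S_{j-1}$. Let $W_j$ be the set of visited vertices. They all have delay at most $T_j$. Call the components of $F[W_j]$ **clusters**. The parent of the top vertex of a cluster lies in $S_{j-1}$; call it the cluster's **feeder**. Siblings have distinct delays, so a vertex feeds at most $T_j$ clusters.

Form $X_j$ by picking one vertex of $V_j$ from each cluster. Run $\mathrm{Pack}(S_{j-1},X_j,T_j)$ to obtain $B_j$ and $Q_j$. Set $S_j=B_j\cup W_j$.

We have $V_j\subseteq S_j$ and $B_j\cup Q_j\subseteq S_j\subseteq B_{j+1}$. So the triples form a chain. Since $Q_j\subseteq V_j$, Lemma 12 applies. If it returns a violated inequality, we are done. Otherwise fix its assignment.

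*Choosing members.* At level $j$, let each bundle send $1/K_j$ to the feeder of each of its members. All members lie in distinct clusters, so a feeder receives at most $T_j/K_j=K_j$. By integrality, we can choose one member per bundle so that each feeder is used at most $K_j$ times.

*A new broadcast.* Phase $j$ starts with $S_{j-1}$ informed and has four parts.

1. The feeders call the top vertices of the clusters containing chosen members. The message then moves down these disjoint clusters to the chosen members. This takes $K_j+T_j$ steps.
2. Inform the bundles by Lemma 10(a), in $8T_j+K_j$ steps. Now $B_j$ is informed.
3. Inform $X_j$ by Lemma 10(b), in $6T_j+K_j$ steps.
4. In each cluster, pass the message from its vertex of $X_j$ to the top. Then replay the first $T_j$ steps of the given broadcast, keeping only the calls that define cluster edges. This takes $2T_j$ steps.

The phase informs $S_j$ and has length at most $17T_j+3K_j\le19T_j$.

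*Bounding the load.* Let $c_j(u)$ be the number of calls made by $u$ in phase $j$.

- If $u\notin S_j$, it calls only in part 3, and $c_j(u)\le K_j$.
- If $u\in S_{j-1}$, it calls only in parts 1 and 3, and $c_j(u)\le K_j+a_j(u)$.
- If $u\in S_j\setminus S_{j-1}$, then $c_j(u)\le19T_j$. This happens for at most one $j$.

Therefore
$$\sum_j\frac{c_j(u)}{T_j}\le19+\sum_{j\ge1}2^{-j}+2+\sum_{j\ge1}4^{-j}<32.$$

*Assigning periods.* Concatenate the phases, and let $F'$ and $d'$ be the forest and delays of the resulting broadcast. If $v\notin R$ is first informed in phase $i$, put $p_v=32T_i$. Then $i\le j(v)$ and $d'_v\le\frac{76}3T_i$.

The periods do not decrease down $F'$. By the load bound, their reciprocals sum to at most 1 over the children of any vertex. Lemma 9 gives a regular schedule on $F'$ with
$$L_v\le2d'_v+4p_v+1\le180\,T_{j(v)}\le720\max\{2x_v,d_v\}.\qquad∎$$

### 3.5 Putting It Together

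*Proof of Theorem 1.* Let $m$ be a mean latency vector and fix $t>\max_vL_v$. Lemma 8 gives a broadcast with $d\le4l^t$. Apply Lemma 13 with $x=m$. By Lemma 11, no inequality (1) is violated. So we obtain a regular schedule with
$$L'_v\le720\max\{2m_v,4l_v^t\}.$$
This is at most $2880L_v$. It also gives $\|L'\|\le720(2\|m\|+4\|l^t\|)\le4320\sup_s\|l^s\|$ for every monotone norm. ∎

## 4 Approximation Algorithms

We return to a single root and fix an efficient monotone norm.

### 4.1 From a Broadcast to a Vector Clock Schedule

We do not know a good mean latency vector. We search for a substitute, using the rounding procedure as a separation oracle.

**Lemma 14.** *Let $y^*\in[1,4n]^{n-1}$ be unknown. Suppose a polynomial-time procedure, given a rational $x\in[1,8n]^{n-1}$, either accepts $x$ or returns a linear inequality that is violated by $x$ and holds for all $y\ge y^*$. Then one can find in polynomial time an accepted $x$ with $\|x\|\le4\|y^*\|$.*

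*Proof.* We use the central-cut ellipsoid method [8, Chapter 3]. Given a halfspace through the center, it replaces the current ellipsoid by one containing the retained half. Started from a ball around $[1,8n]^{n-1}$, it reaches volume less than 1 in polynomial time.

If the center $x$ is outside the box or is rejected, cut parallel to the violated inequality. If $x$ is accepted, record it together with its vector $g$ from the definition of an efficient norm, and retain $\{y:g\cdot y\le g\cdot x\}$.

The set $\{y:y^*\le y\le2y^*\}$ has volume at least 1, so one of its points $y$ is eventually cut off. This can happen only at an accepted center. There, $g\cdot x<g\cdot y\le\|y\|\le2\|y^*\|$. Return the recorded center with the least value of $g\cdot x$. Its norm is at most twice that value. ∎

*Proof of Theorem 2.* Take any bounded schedule, with mean latency vector $m$. Play it at the even steps, and repeat a broadcast of length less than $n$ at the odd steps. All latencies are now at most $4n$. For $t\ge1$, the latency of $v$ at times $2t$ and $2t+1$ is at most $2l_v^t+1\le3l_v^t$. So the new schedule has a mean latency vector $y^*\in[1,4n]^{n-1}$ with $y^*\le3m$.

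By Lemma 11, every $y\ge y^*$ satisfies all inequalities (1). Apply Lemma 14 to the procedure of Lemma 13, accepting when it returns a schedule. The algorithm does not depend on $m$, so its output satisfies
$$\|L\|\le720\,(24\|m\|+\|d\|)\quad\text{for every mean latency vector }m.\tag{2}$$
Since $\|m\|\le\sup_t\|l^t\|$, this proves the first statement. The second follows from $opt_{BC}\le4\,opt_{VC}$. ∎

### 4.2 Finding the Broadcast

**Lemma 15.** *For a chain with a single triple $(T,B,Q)$, the delay vector of every broadcast satisfies (1).*

*Proof.* Let $v\in A$ have $d_v\le T$. On the broadcast path to $v$, let $u$ be the last vertex in $B$ and let $z$ be the next vertex. Then $u\in\Gamma(v)$, and $z$ is within distance $T$ of $v$ in $G-B$. So different leaders give different vertices $z$. Each $u$ has at most $T$ children of delay at most $T$. Hence
$$\sum_{v\in A}(1-d_v/T)\le|\{v\in A:d_v\le T\}|\le T|\Gamma(A)|.\qquad∎$$

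*Proof of Theorem 4.* By Theorem 2 and Lemma 8, it suffices to treat Problem 2. We give a procedure for Lemma 14, where $y^*$ is an optimal delay vector.

Given $x$, put $v$ in $V_j$ if $j\ge1$ is least with $4^j\ge2x_v$. Fix $j$, and let $T=4^j$ and $K=2^j$. A broadcast informs at most $2^T$ vertices in $T$ steps, so every $y\ge y^*$ satisfies
$$\sum_{v\in V_j}(1-y_v/T)\le2^T.$$
If $|V_j|>2^{T+1}$, then $x$ violates this inequality, and we return it.

Otherwise set $X^0=V_j$. While $X^i$ is nonempty, run $\mathrm{Pack}(\{r\},X^i,T)$ and apply Lemma 12 to the resulting single triple. If it finds a violated inequality, return it; the inequality is valid by Lemma 15. If not, let $X^{i+1}$ contain one member of each bundle.

Since $|X^{i+1}|\le|X^i|/K$, the number of iterations is at most
$$1+\frac{\min\{4^j+1,\ \log_2n\}}{j}=O\Bigl(\frac{\log n}{\log\log n}\Bigr).$$
To see the last bound, use the first term of the minimum when $4^j\le\sqrt{\log_2 n}$, and the second otherwise.

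Once $X^{i+1}$ is informed, Lemma 10 informs $X^i$ in $14T+2K\le15T$ steps. Running the iterations in reverse order therefore informs $V_j$ in $O(T\log n/\log\log n)$ steps.

If no scale returns an inequality, accept $x$ and concatenate these schedules in increasing order of $j$. For $v\in V_j$ we have $4^j\le8x_v$. Summing a geometric series gives $d_v=O(x_v\log n/\log\log n)$. Lemma 14 finds an accepted $x$ with $\|x\|\le4\,opt_{BC}$, which completes the proof. ∎

## 5 Beyond a Single Root

The **reversal** of a periodic schedule repeats one period backwards. If every $\ell$ consecutive steps carry $u$ to $v$, then every $\ell$ consecutive steps of the reversal carry $v$ to $u$.

**Lemma 16.** *Let $C\subseteq V$ have size $\tau\ge1$. There are a subtree $Y$ of $G$ containing $C$ and a periodic schedule on $Y$ with the following property. For all $c\in C$ and $z\in V(Y)\setminus\{c\}$, every $O(\tau\,\mathrm{dist}_G(c,z))$ consecutive steps carry $c$ to $z$ and $z$ to $c$.*

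*Proof.* Grow a breadth-first forest from $C$, and let $h(v)=\mathrm{dist}_G(v,C)$. Give each edge $uv$ between different trees the weight $h(u)+1+h(v)$. Join the trees by a minimum spanning tree of the contracted graph. Let $Y$ be the minimal subtree of the result that contains $C$. It has at most $\tau$ leaves.

Let $\delta=\mathrm{dist}_G(c,z)$. Every vertex on a shortest $c$–$z$ path has $h\le\delta$. So the trees of $c$ and $z$ are connected through edges of weight at most $3\delta$. The minimum spanning tree then connects them by at most $\tau-1$ such edges. Each of these edges joins two vertices of $C$ by a path whose length is its weight. Hence $\mathrm{dist}_Y(c,z)\le3\delta(\tau-1)+\delta\le3\tau\delta$.

Give each edge $uv$ of $Y$ a period equal to the least power of two that is at least $2\max\{\deg_Yu,\deg_Yv\}$. At each vertex the reciprocals of the periods sum to at most $1/2$. So, in nondecreasing order of period, each edge can be given a residue class disjoint from those of the earlier adjacent edges.

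A path is traversed, in either direction, within the sum of its periods. This is at most 8 times the sum of its degrees. A path of length $k$ in $Y$ has degree sum at most $2k+\tau$, and the lemma follows. ∎

*Proof of Theorem 5.* (a) Let $C$ be a set of $\tau$ vertices meeting every pair. Let $N$ be the largest peak latency on $D$, and let $P$ consist of steps $2,\dots,N+1$ of the schedule. For $(u,v)\in D$, every $L(u,v)$ consecutive steps of $P$ carry $u$ to $v$.

Interleave three schedules: $P$ repeated, its reversal, and a round robin through $E$. The result is bounded. For $\ell\le N$, any $2\ell$ consecutive steps of the repetition contain $\ell$ consecutive steps of one copy of $P$. So every $6L(u,v)$ consecutive steps of the interleaving carry $u$ to $v$ and $v$ to $u$.

Take $Y$ from Lemma 16. Apply Theorem 1 to the interleaving with root set $R=V(Y)$, obtaining a regular schedule on a forest $F$. Then $Y\cup F$ is a spanning tree. Interleave the schedule on $F$, its reversal, and the schedule on $Y$.

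Consider a pair in $D$ with ends $c\in C$ and $v$, in either order, and with original peak latency $\ell$. Let $z$ be the root of $v$ in $F$. Every $O(\ell)$ steps carry information between $v$ and $z$ in both directions. In particular $\mathrm{dist}_G(v,z)=O(\ell)$. Since $\mathrm{dist}_G(c,v)\le\ell$, we get $\mathrm{dist}_G(c,z)=O(\ell)$. By Lemma 16, every $O(\tau\ell)$ steps carry information between $c$ and $z$ in both directions. This proves (a).

(b) A maximal set of disjoint pairs $(u_i,v_i)$, $0\le i<\mu$, has $\mu\ge\tau/2\ge2$. On a cycle of length $2\mu$, place $u_i$ at position $2i$ and $v_i$ at position $2i+3$, modulo $2\mu$. Put all other vertices on a pendant path. Cycling through a proper 3-edge-coloring gives a bounded schedule with $L(u_i,v_i)\le9$.

A spanning tree omits a cycle edge. That edge lies on the three-edge arc from some $u_i$ to $v_i$. So $L'(u_i,v_i)\ge2\mu-3\ge\tau/4$. ∎

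*Proof of Theorem 6.* Use the average norm, and take a schedule with finite all-pairs value $\beta$. Pass to a subsequence that defines mean latency vectors for all roots at once. Some root $r$ has $\|m\|\le\beta$. The average norm is linear on nonnegative vectors, so for this root $\|l^t\|\le2\beta$ at arbitrarily large times. Lemma 8 gives $opt_{BC}\le8\beta$.

By (2), applied to an optimal broadcast, some regular tree schedule rooted at $r$ has $\|L\|=O(\beta)$. Interleave it with its reversal. Every $O(L_u+L_v)$ steps now carry $u$ to $v$ through $r$, so the all-pairs value is $O(\beta)$.

For the algorithm, use the broadcast from Theorem 4 in (2). Try every root and keep the schedule with the least $\|L\|$. The periods are $O(n)$, so $L$ can be computed by simulation. ∎

## 6 Open Problems

By Theorems 2 and 3, a constant-factor approximation for AvgRVC is now a question about finite schedules: does ABT have one? The factor $\log\alpha$ in Theorem 3 may be avoidable, and the best constant in Theorem 1 is unknown.

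For general source–destination pairs, Theorem 5 rules out a single tree. It remains open whether freshness still reduces to one-shot multicommodity multicast with constant loss.

## A Reducing ABT to AvgRVC

*Proof of Theorem 3.* Let $d$ be an optimal delay vector and put $\Sigma=\sum_vd_v$. At most $2^t$ vertices have delay at most $t$, so $\Sigma=\Omega(n\log n)$.

Let $\kappa\ge2$ be an integer constant chosen below, and put $P_i=\kappa^{i+1}\lceil\log_2n\rceil$ for $i\ge-1$. We may assume $P_0<n$, since otherwise $n$ is bounded and we use exhaustive search. Start with $U_0=V\setminus\{r\}$. Run stages $i=1,2,\dots$ while $P_{i-1}<n$ and $U_{i-1}\ne\emptyset$.

*The graph of stage $i$.* Attach to $r$ a balanced binary tree with one leaf for each $v\in U_{i-1}$. Join that leaf to $v$ by a new path of length $P_i$. Also hang from each such $v$ a balanced binary tree of $M=\kappa^2n^3$ new vertices.

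To bound the AvgRVC optimum of this graph, interleave the following $O(\log\kappa)$ schedules:

- a cycle through an $O(1)$-edge-coloring of the new edges;
- the optimal broadcast of $G$, repeated;
- for each power of two $q\in[P_{i-2},2P_i]$, the first $q$ steps of that broadcast, repeated.

Put $b_v=\min\{\max\{d_v,P_{i-2}\},P_i\}$. Each $v\in U_{i-1}$ and the vertices of its hanging tree have peak latency $O(b_v\log\kappa)$. The other $O(\kappa n^2)$ vertices have peak latency $O(\kappa n\log\kappa)$. So the total latency is always $O(M\log\kappa)\sum_{v\in U_{i-1}}b_v$.

*Using the approximation.* Run the $\alpha$-approximation on this graph and read the latencies $l_v\le P_i$ at time $P_i$. No vertex hanging from $v$ is fresher than $v$. So, for an absolute constant $c$,
$$A_i:=\sum_{v\in U_{i-1}}l_v\le c\,\alpha\log\kappa\Bigl(|U_{i-1}|P_{i-2}+\sum_{v:\,d_v>P_{i-2}}\min\{d_v,P_i\}\Bigr).\tag{3}$$

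Let $U_i=\{v\in U_{i-1}:l_v=P_i\}$. Every other vertex of $U_{i-1}$ was served by a path of length less than $P_i$, which must lie in $G$. The construction of Lemma 8, restricted to $G$, serves it within $4l_v$ steps and has length less than $4P_i$.

Concatenate the stages and finish with any broadcast of length less than $n$. A vertex of $U_i$ waits $O(P_i)$ steps through stage $i$ and contributes $P_i$ to $A_i$. If it survives the last stage, then $P_i\ge n$, which also covers the final broadcast. The total delay is therefore $O(\sum_iA_i)$.

*Summing the stages.* We have $|U_0|P_{-1}=O(\Sigma)$, and $|U_{i-1}|P_{i-2}\le A_{i-1}/\kappa$ for $i\ge2$. Over all stages, a vertex contributes at most $4d_v$ to the last sum in (3): at most two terms have $P_i\ge d_v$, and the rest form a geometric series. Thus
$$\sum_iA_i\le c\,\alpha\log\kappa\Bigl(O(\Sigma)+\frac1\kappa\sum_iA_i\Bigr).$$
Choose $\kappa=O(\alpha^2)$ with $c\,\alpha\log\kappa\le\kappa/2$. Then $\sum_iA_i=O(\alpha\log\alpha)\,\Sigma$. The equivalence follows by combining this with Theorem 2. ∎

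## B A Logarithmic Gap with One-Way Links

*Proof of Theorem 7.* The root has arcs to relays $c_i$ for $0\le i<2^J$. For each level $1\le j\le J$ and each residue $a$ modulo $2^j$, a vertex $v_{j,a}$ has arcs from all $c_i$ with $i\equiv a\pmod{2^j}$. It is the root of a balanced binary out-tree with $4^{J-j}$ vertices. In total $n=4^J+1$.

*A general schedule.* The root calls $c_i$ at the steps congruent to $i$ modulo $2^J$. The relay calls its neighbor of level $j$ exactly $j$ steps later. These calls form matchings, and every $2^j+j+1$ consecutive steps serve $v_{j,a}$. Interleave this with a cycle through a 3-edge-coloring of the binary trees. The total latency is always
$$O\Bigl(4^J+\sum_{j=1}^J2^j\,4^{J-j}(2^j+J)\Bigr)=O(nJ).$$

*Schedules on an arborescence.* We may assume the schedule is bounded. Fix a mean latency vector, and let $m_i$ be its entry at $c_i$. If $c_i$ is called $k_i$ times in $N$ steps, then by convexity its latencies sum to at least $N^2/(2(k_i+1))$. Since $\sum_ik_i\le N$, we get $\sum_i1/m_i\le2$.

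The $2^j$ vertices $v_{j,a}$ of level $j$ have distinct parents. So we can greedily choose disjoint sets $I_1,\dots,I_J$ of relays, where $I_j$ consists of $2^{j-1}$ such parents. No vertex is fresher than its parent. By the Cauchy–Schwarz inequality, the mean latencies sum to at least
$$\sum_{j=1}^J\sum_{i\in I_j}4^{J-j}m_i\ \ge\ \frac{\bigl(\sum_{j=1}^J2^{j-1}2^{J-j}\bigr)^2}{\sum_i1/m_i}\ \ge\ \frac{J^24^J}{8}.$$
The AvgRVC value is therefore $\Omega(J^2)=\Omega(\log^2n)$. ∎
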